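\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{When Can the Impulse Player Intervene?\\
Equilibrium Outcomes of Differential Games with Impulse Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when impulses can occur in a feedback Nash equilibrium of a deterministic finite-horizon game in which Player~1 acts continuously and Player~2 acts by impulses. We first consider regular equilibria, which have regular value functions, a connected continuation region at each time, and bounded landing points. For smooth nondegenerate data, they can contain an impulse after the initial instant for at most one value of the fixed cost that impulses impose on Player~1. We then drop regularity and find all equilibrium outcomes in a class of games with full actuation, unconstrained controls, and a superlinear terminal cost for Player~2. If his running cost is superlinear in Player~1's control, every play with nonzero impulses is an outcome. If it saturates and his impulse cost is constant, an explicit spacing inequality is the only further restriction. Finally, for the scalar linear-quadratic game with unconstrained controls, we give a condition for a threshold equilibrium that is necessary on every horizon and sufficient on short ones.
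\end{abstract}

\section{Introduction}

A regulator who occasionally corrects a stock that a firm changes continuously must decide when to act. So must a defender who occasionally restores a system under attack. Sadana, Reddy and Zaccour \cite{SRZ} model such situations as a nonzero-sum differential game between Player~1 (she), who has a piecewise-continuous control, and Player~2 (he), who has an impulse control. They give sufficient conditions for a feedback Nash equilibrium (FNE), consisting of a Hamilton--Jacobi--Bellman equation and quasi-variational inequalities (QVIs). They also bound the number of impulses and compute a threshold policy for a scalar linear-quadratic game.

The attraction of this model is that the timing of the impulses is endogenous. Yet in the closed-form solution of \cite{SRZ}, Player~2's value in the continuation set is the cost of never intervening again. This suggests the question of the present paper: \emph{at which instants can Player~2 intervene in equilibrium?}

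One feature of the model is central to the answer. In the intervention set the state is moved at once, so what Player~1's strategy prescribes there is never played, in any subgame. It costs her nothing, but it is what Player~2 would face if he waited. It can therefore serve as a threat without violating strong time consistency.

We obtain three results. First, regular equilibria almost never contain an impulse after the initial instant. Regularity means classical smoothness of the solution of the system in \cite{SRZ}, a connected continuation region at each time, and bounded landing points. Suppose that the data are smooth and nondegenerate, and add a constant to the cost that an impulse imposes on Player~1. Then a regular FNE with such an impulse exists for at most one value of the constant (Theorem~\ref{thm:regular}). This holds for nonlinear games in any dimension, with bounded or unbounded controls.

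Second, we determine the exact set of FNE outcomes, regular or not, for a class of games in any dimension (Theorem~\ref{thm:all}). In this class both players can move the state freely, Player~1's effort cost is convex and superlinear, Player~2's terminal cost is superlinear, and large controls hurt Player~2. If this harm is superlinear, then any control, together with any nonzero impulses at any instants, is an outcome. If his running cost $h_2$ saturates at a level $\bar h$ and each impulse costs him $\mu$, the only further restriction is that consecutive impulse instants satisfy
\[
\int_{\tau_i}^{\tau_{i+1}}(\bar h-h_2)\,dt\ \ge\ \mu .
\]
The exact equilibria use the convention of \cite{SRZ} that infinitely many impulses are inadmissible. When impulses carry a fixed cost for Player~1, we obtain the same set of outcomes from $\eps$-equilibria in which every deviation is admissible.

Third, for the linear-quadratic game of \cite{SRZ} with unconstrained controls, we find two inequalities that are necessary for a threshold FNE on any horizon and sufficient on short horizons (Theorem~\ref{thm:lq}). Nothing is assumed about the form of the value functions. The parameters of the numerical examples in \cite{SRZ} violate one of these inequalities.

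Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} sets out the model. The general results are in Section~\ref{sec:fne}. Section~\ref{sec:lq} treats the linear-quadratic game, Section~\ref{sec:num} gives examples, and Section~\ref{sec:concl} concludes.

\subsection{Literature review}\label{sec:lit}

Open-loop equilibria of the present class of games are studied in \cite{SRZopen}. For linear-state games, the feedback equilibria found in \cite{SRZlin} have at most two impulses. In stochastic games, verification theorems and explicit equilibria are available for two impulse players \cite{Aid} and for an impulse player against a stopper \cite{Campi}. Approximate equilibria of controller--stopper games are constructed in \cite{Perninge}. The feedback results in these papers identify particular equilibria.

The closest work is that of Dawid and Gezer \cite{DG}, on differential games in which one player times a change of mode. They exhibit a continuum of Markov perfect equilibria with different switching times. The idea that the opponent's feedback around a switching threshold can sustain many thresholds should be credited to them. Repeated impulses on a finite horizon raise a further difficulty. Just before a scheduled impulse, Player~2 would rather wait than pay twice, so a threat that is to work at every position seems to unravel. We overcome this with an auxiliary curve on which he can land early. Its feasibility is what produces the spacing inequality.

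Without impulses, multiplicity of Markov equilibria is well known on infinite horizons \cite{TM,JW}, and strategies with memory can sustain cooperative plays by threats \cite{THL}. Our horizon is finite, and our strategies depend only on the current time and state. We know of no earlier description of all FNE outcomes of a game of continuous against impulse control.

\section{Model}\label{sec:model}

We use the model of \cite{SRZ}, but allow the control sets $\Omega_1$ and $\Omega_2$ to be unbounded. A \emph{position} is a point of $\Sigma=[0,T]\times\R^n$. A \emph{control} of Player~1 is a right-continuous function $u$ with values in $\Omega_1$, with finite left limits and finitely many discontinuities. An \emph{impulse control} from time $t$ is a finite sequence $(\tau_i,\xi_i)_{i\le N}$ with $t\le\tau_1<\dots<\tau_N<T$ and $\xi_i\in\Omega_2$. A \emph{play} from $(t,x)$ consists of a control and an impulse control. Its state is right-continuous and satisfies
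\[
\dot x=f(x,u),\qquad x(\tau_i)=x(\tau_i^-)+g(x(\tau_i^-),\xi_i),\qquad x(t^-)=x,
\]
where $f$ is continuous and uniformly Lipschitz in $x$. An impulse is \emph{interior} if $\tau_i>t$. Player~$j$ minimizes
\[
J_j=\int_t^T h_j(x,u)\,ds+\sum_{i=1}^N b_j(x(\tau_i^-),\xi_i)+S_j(x(T)).
\]
The intervention operator is $\cR\phi(x)=\inf_{\xi\in\Omega_2}\{b_2(x,\xi)+\phi(x+g(x,\xi))\}$. For $A\subset\Sigma$ we write $A_t=\{x:(t,x)\in A\}$. Dots denote right derivatives.

\section{Feedback Nash equilibrium}\label{sec:fne}

\subsection{Strategies}

A \emph{strategy} of Player~1 is a map $\gamma:[0,T)\times\R^n\to\Omega_1$ with the following property. From each position there is exactly one continuous path, defined up to time $T$, along which $\gamma$ is a control and $\dot x(s)=f(x(s),\gamma(s,x(s)))$ for every $s<T$. In particular, she cannot threaten to make the state explode.

A \emph{policy} of Player~2 is a pair $\delta=(\cC,\zeta)$, where $\cC\subset\Sigma$ is the continuation set and $\zeta:\Sigma\to\Omega_2$. The intervention set is $\cI=\Sigma\setminus\cC$. The next impulse occurs at the infimum of the times at which the position is in $\cI$, provided that this is before $T$. Its size is the value of $\zeta$ there. We do not require $\cC$ to be open or $\zeta$ to be continuous. Following \cite{SRZ}, a control is \emph{admissible} against $\delta$ if this rule produces finitely many impulses at distinct instants. The policy is \emph{well posed} if every control is admissible from every position.

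\begin{definition}
Let $\eps\ge0$. Suppose that $(\gamma,\delta)$ generates a play from each position $(t,x)$ with $t<T$, and let $V_j(t,x)$ be its costs. The pair is an \emph{$\eps$-FNE} if, from each such position, every admissible control against $\delta$ gives $J_1\ge V_1-\eps$, and every impulse control against $\gamma$ gives $J_2\ge V_2-\eps$. An \emph{FNE} is a $0$-FNE. The \emph{outcome} is the play from the initial position $(0,x_0)$.
\end{definition}

\subsection{Regular equilibria}

Let $\mathcal H_1(x,u,p)=h_1(x,u)+p\cdot f(x,u)$.

\begin{assumption}\label{as:smooth}
The functions $\partial_xf$, $h_1$, $\partial_xh_1$, $g$, $b_1$, $h_2$, $S_1$ and $S_2$ are continuous. The function $\mathcal H_1(x,\cdot,p)$ has a unique minimizer $\hat u(x,p)$ in $\Omega_1$, which is continuous, and the characteristic system
\begin{equation}\label{eq:char}
\dot x=f(x,\hat u(x,p)),\qquad \dot p=-\partial_x\mathcal H_1(x,\hat u(x,p),p)
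\end{equation}
has a locally Lipschitz right-hand side. The set $\{S_2=\cR S_2\}$ has empty interior.
\end{assumption}

\begin{definition}
An FNE is \emph{regular} if the following conditions hold.
\begin{enumerate}[label=\textup{(R\arabic*)}]
\item $V_2$ has a continuous extension to $\Sigma$ with $V_2\le\cR V_2$ and $V_2(T,\cdot)=\min\{S_2,\cR S_2\}$. The set $\cC$ equals $\{V_2<\cR V_2\}$ and is open in $\Sigma$. Every $\cC_t$ is nonempty and connected.
\item On $\cI$, the function $\zeta$ is continuous and is the unique minimizer in $\cR V_2$. The landing positions $(t,x+g(x,\zeta(t,x)))$, $(t,x)\in\cI$, lie in a compact subset of $\cC$.
\item $V_1$ is $C^1$ on $\cC$, up to time $T$, and $\partial_xV_1$ extends continuously to $\overline{\cC}$. On $\cC$ we have $\gamma=\hat u(x,\partial_xV_1)$.
\end{enumerate}
\end{definition}

These conditions are a classical form of the hypotheses of the verification theorem in \cite{SRZ}. The connectedness and compactness requirements are additional, and they hold for threshold policies with continuous thresholds.

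\begin{theorem}\label{thm:regular}
Consider two games that satisfy Assumption~\ref{as:smooth} and differ only in Player~1's impulse costs $b_1$ and $\tilde b_1$. Suppose that $b_1(x,\xi)\ne\tilde b_1(x,\xi)$ whenever $g(x,\xi)\neq0$. If each game has a regular FNE, then neither of these equilibria has an interior impulse, from any position.

In particular, in each of the families of costs $b_1+\lambda$ and $\lambda|g|$, at most one value of $\lambda$ admits a regular FNE with an interior impulse.
\end{theorem}

\begin{proof}
Tildes refer to the second game.

\emph{Step 1: trajectories in $\cC$ are characteristics.} Let $x(\cdot)$ be an equilibrium trajectory that lies in $\cC$ on $[t,r]$, with $r<T$. Starting from $x'$ near $x(t)$, Player~1 may use the control of this trajectory until $r$ and follow the equilibrium afterwards. Her cost is at least $V_1(t,x')$, with equality at $x'=x(t)$. Differentiating in $x'$ shows that $p=\partial_xV_1(\cdot,x(\cdot))$ solves the adjoint equation. Hence $(x,p)$ solves \eqref{eq:char}.

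The closed-loop field is continuous on $\cC$, so it has local solutions in both time directions. Thus, in both directions and for as long as it stays in $\cC$, the trajectory through $(t,x)\in\cC$ is the characteristic with data $(x,\partial_xV_1(t,x))$. It depends continuously on $(t,x)$. It also follows that $V_j(T,\cdot)=S_j$ on $\cC_T$.

\emph{Step 2: the common part of the equilibria.} Say that the equilibria \emph{agree at $t$} if
\begin{itemize}
\item $V_2(t,\cdot)=\tilde V_2(t,\cdot)$, so that $\cC_t=\tilde\cC_t$;
\item $V_1(t,\cdot)=\tilde V_1(t,\cdot)$ on $\cC_t$;
\item no play of either equilibrium from $\{t\}\times\cC_t$ contains an impulse.
\end{itemize}
They agree at $T$. By continuity of the values and openness of the continuation sets, there is a least $\theta$ such that they agree on $[\theta,T]$. If $\theta=0$ we are done, because impulses land in the continuation set. Suppose that $\theta>0$.

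Follow the characteristics backward from $\{\theta\}\times\cC_\theta$ for as long as they stay in $\cC\cap\tilde\cC$, and let $O$ be the set that they cover. By Step~1, $O$ is open in $[0,\theta]\times\R^n$, and on $O$ the two equilibria have the same trajectories and the same values. By (R2), we can choose $t_1<\theta$ such that, for $t\in[t_1,\theta]$, the set $O_t$ is nonempty and contains all landing points of both equilibria at time $t$. We claim that
\begin{equation}\label{eq:same}
\text{on }\overline O\cap\{t\ge t_1\}\text{, the sets $\cI$ and $\tilde\cI$ coincide, and $\zeta=\tilde\zeta$ on them.}
\end{equation}
Indeed, let such a position $(t,x)$ lie in $\cI$, and let $x^+\in O_t$ be its landing point. Then
\[
\tilde V_2(t,x)=V_2(t,x)=b_2(x,\zeta)+\tilde V_2(t,x^+)\ge\cR\tilde V_2(t,x)\ge\tilde V_2(t,x).
\]
So $(t,x)\in\tilde\cI$, and $\tilde\zeta=\zeta$ by uniqueness. The converse is symmetric.

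Consequently, a trajectory of either equilibrium that stays in its own continuation set on $[t,\theta]$, with $t\ge t_1$, lies in $O$. Followed backward from $\theta$, it could leave $O$ only at a point that contradicts \eqref{eq:same}.

\emph{Step 3: the boundary of $O$.} Fix $t\in[t_1,\theta)$ and let $P=\{x\in\cC_t:(t,x)\in\overline O\}$. By \eqref{eq:same}, using $\tilde\cC_t$ gives the same set. By continuity, $V_j=\tilde V_j$ and $\partial_xV_1=\partial_x\tilde V_1$ on $\{t\}\times P$.

Let $x\in P\setminus O_t$. By Step~2, its trajectory first meets $\cI$ at some time $\tau\le\theta$. Up to $\tau$ it lies in $\overline O$, by continuous dependence, so it is common to the two equilibria. If $\tau<T$, both equilibria give the same impulse $\zeta$, which moves the state into $O$. Then
\[
0=V_1(t,x)-\tilde V_1(t,x)=b_1(x(\tau^-),\zeta)-\tilde b_1(x(\tau^-),\zeta),
\]
contrary to the hypothesis. Hence $\tau=\theta=T$. In particular, no play from $\{t\}\times P$ contains an impulse.

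\emph{Step 4: $P=\cC_t=\tilde\cC_t$.} Suppose not. By connectedness, some $x\in P$ is a limit of points of the open set $E=\{x'\in\cC_t\cap\tilde\cC_t:(t,x')\notin\overline O\}$. Then $x\notin O_t$. By Step~3, $\theta=T$, and the trajectory from $x$ first meets $\cI$ at a position $(T,\bar x)$.

Let $Q$ be the set of points of $\cC_t$ whose trajectories first meet $\cI$ at time $T$. The endpoint map is continuous on $Q$. It is injective, because by (R3) the endpoint determines the terminal value of $p$. At such an endpoint $V_2=S_2$ by continuity along the trajectory, and $V_2\ge\cR S_2$ because the minimizing impulse lands in $\cC_T$. So the image lies in $\{S_2=\cR S_2\}$. By invariance of domain, $Q$ has empty interior.

Choose $x_k\in E\setminus Q$ with $x_k\to x$. By Step~2, the trajectory from $x_k$ meets $\cI$, and it does so before $T$. By continuous dependence of the characteristics, the first meeting position tends to $(T,\bar x)$. Put $\bar\xi=\zeta(T,\bar x)$. Passing to the limit in $V_1(t,x_k)\to V_1(t,x)$ and cancelling the running costs gives
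\[
b_1(\bar x,\bar\xi)+S_1(\bar x+g(\bar x,\bar\xi))=S_1(\bar x).
\]
The same argument in the second game gives this equation for $\tilde b_1$, with the same $\bar\xi$ by \eqref{eq:same}. Since $g(\bar x,\bar\xi)\ne0$, this contradicts the hypothesis.

Thus $\cC_t=\tilde\cC_t=P$. Off this set, $V_2(t,\cdot)$ and $\tilde V_2(t,\cdot)$ are the same minimum over landing points in $P$. The equilibria therefore agree on $[t_1,T]$, which contradicts the choice of $\theta$.
\end{proof}

\subsection{All equilibrium outcomes}

We now drop regularity and consider the following class of games.

\begin{assumption}\label{as:full}\leavevmode
\begin{enumerate}
\item $\Omega_1=\Omega_2=\R^n$, $f(x,u)=u$ and $g(x,\xi)=\xi$. The impulse costs are $b_1=\mu_1+z|\xi|$ and $b_2=\mu+c|\xi|$, with $\mu>0$ and $\mu_1,z,c\ge0$.
\item The functions $h_j$ and $S_j$ are continuous and nonnegative, and $S_2(x)/|x|\to\infty$ as $|x|\to\infty$. The function $h_1$ is convex in $u$, $\partial_uh_1$ is continuous, and $\inf_xh_1(x,u)/|u|\to\infty$ as $|u|\to\infty$.
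\item One of the following holds.
\begin{itemize}
\item[\textup{(U)}] $\inf_xh_2(x,u)/|u|\to\infty$ as $|u|\to\infty$. We then put $\bar h=\infty$.
\item[\textup{(B)}] $c=0$ and $h_2\le\bar h<\infty$, with equality whenever $|u|$ exceeds some constant.
\end{itemize}
\end{enumerate}
\end{assumption}

A positive definite quadratic $h_2$ satisfies (U). Its truncation at a level $\bar h$ satisfies (B) when $c=0$.

\begin{theorem}\label{thm:all}
Let Assumption~\ref{as:full} hold. Consider a play from $(0,x_0)$ with control $u^*$, state $x^*$ and impulses $(\tau_i,\xi_i)_{i\le N}$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The play is the outcome of an FNE if and only if
\begin{equation}\label{eq:cond}
\xi_i\ne0\quad(1\le i\le N),\qquad
\int_{\tau_i}^{\tau_{i+1}}\big(\bar h-h_2(x^*,u^*)\big)\,dt\ge\mu\quad(1\le i<N).
\end{equation}
\item Suppose that $\mu_1>0$, or that $z\ge z_0$, where $z_0$ depends on the play and on the data other than $\mu_1$ and $z$. Then \eqref{eq:cond} holds if and only if, for every $\eps>0$, the play is the outcome of an $\eps$-FNE whose policy is well posed and has open sections $\cC_t$.
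\end{enumerate}
\end{theorem}

The integral in \eqref{eq:cond} is the most that Player~2 could lose by skipping the $i$th impulse and rejoining the play at the next one. By the theorem, this is the only deviation that restricts plays with nonzero impulses. Neither player's first-order conditions need to hold.

We use the following variant of the verification argument of \cite{SRZ}.

\begin{lemma}\label{lem:ver}
Let $g(x,\xi)=\xi$, and let $b_2=b_2(\xi)$ be subadditive. Given $W:\cC\to\R$, put
\[
F(t,x)=\inf_{x'\in\cC_t}\{b_2(x'-x)+W(t,x')\},
\]
and let $V=W$ on $\cC$ and $V=F$ on $\cI$. Suppose that
\begin{enumerate}[label=\textup{(V\arabic*)}]
\item $W\le F$ on $\cC$;
\item along each trajectory of $\gamma$ without impulses, $V(t,x(t))+\int^th_2$ is nondecreasing and $\lim_{t\uparrow T}V(t,x(t))\le S_2(x(T))$.
\end{enumerate}
Then every impulse control against $\gamma$ costs Player~2 at least $V$.
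\end{lemma}

\begin{proof}
We have $V(t,x)\le F(t,x)\le b_2(\xi)+V(t,x+\xi)$. The second inequality holds by definition if $x+\xi\in\cC_t$, and by subadditivity otherwise. Apply this at the impulses, apply (V2) between them, and add.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
We prove necessity in both parts and sufficiency in (a). Sufficiency in (b) is proved in Appendix~\ref{app:b}.

Let the play be the outcome of an $\eps$-FNE. Omitting a zero impulse leaves the trajectory unchanged and saves $\mu$. In case (B), Player~2 may also omit the $i$th impulse and use the next one to move the state to $x^*(\tau_{i+1})$. The rest of the play is unchanged, so he saves at least $\mu-\int_{\tau_i}^{\tau_{i+1}}(\bar h-h_2(x^*,u^*))\,dt$. These savings are at most $\eps$. Taking $\eps=0$, or letting $\eps\to0$, gives \eqref{eq:cond}.

Now assume \eqref{eq:cond}. Put $\tau_0=0$, $\tau_{N+1}=T$ and $I_i=[\tau_{i-1},\tau_i)$, and ignore $I_1$ if it is empty. Choose a unit vector $e$ such that $\lambda_i=|e\cdot\xi_i|>0$ for all $i\le N$. Put $e_i=\operatorname{sign}(e\cdot\xi_i)\,e$ and $e_{N+1}=e$. Let $W_j(t)$ be the cost of the play to Player~$j$ after time $t$, excluding an impulse at $t$.

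\emph{Step 1: the shadow curve.} On $I_i$, $i\le N$, define
\[
y(t)=x^*(t)+\xi_i+\psi_i(t)e_i,\qquad
Y_j(t)=\int_t^{\tau_i}h_j(y,\dot y)\,ds+W_j(\tau_i),
\]
where $\psi_i$ is continuous and piecewise linear, with slopes $\pm M$, values in $[0,1]$, and $\psi_i(\tau_i)=0$. Since $y(\tau_i^-)=x^*(\tau_i)$, a state that follows this \emph{shadow} joins the play without needing the $i$th impulse. Fix $M>0$ so large that $h_j(y,\dot y)\ge h_j(x^*,u^*)$ for $j=1,2$, and
\begin{equation}\label{eq:burn}
\int_{I_i}\big(h_2(y,\dot y)-h_2(x^*,u^*)\big)\,dt\ge\mu+c(2|\xi_i|+1),\qquad 2\le i\le N .
\end{equation}
This is possible by growth in case (U), and by \eqref{eq:cond} in case (B). On $I_i$ we have $|\xi_i|\le|y-x^*|\le|\xi_i|+1$ and
\begin{equation}\label{eq:diff}
Y_j(t)-W_j(t)=\int_t^{\tau_i}\big(h_j(y,\dot y)-h_j(x^*,u^*)\big)\,ds-b_j(\xi_i).
\end{equation}
Hence neither player gains from an early jump to the shadow:
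\begin{equation}\label{eq:early}
W_j(t)\le b_j(y(t)-x^*(t))+Y_j(t),\qquad j=1,2 .
\end{equation}

The function $Y_2-W_2-c|y-x^*|$ is continuous on $I_i$ and negative near $\tau_i$. For $i\ge2$ it is nonnegative at $\tau_{i-1}$, by \eqref{eq:burn} and \eqref{eq:diff}. Let $\sigma_i$ be its last zero in $I_i$, with $\sigma_1=-\infty$ if it has none in $I_1$. Call the shadow \emph{active} at the times $t\in I_i$ with $t>\sigma_i$.

\emph{Step 2: Player 2's policy.} Let $\cC_t$ consist of $x^*(t)$ and, when the shadow is active, $y(t)$. In Lemma~\ref{lem:ver}, take $W=W_2$ on the first curve and $W=Y_2$ on the second. Then
\[
F(t,x)=\mu+\min\big\{W_2(t)+c|x-x^*(t)|,\ Y_2(t)+c|x-y(t)|\big\},
\]
where the second term is present only when the shadow is active. Let $\zeta$ move the state to a curve that attains this minimum.

On the active shadow the second term is the strict minimum, by the choice of $\sigma_i$. Together with \eqref{eq:early}, this gives (V1). Moreover, $F$ is continuous. At $\sigma_i$, the term that enters is no smaller than the other, by the triangle inequality. At $\tau_i$, the term that leaves is the larger one, since $W_2(\tau_i^-)=\mu+c|\xi_i|+W_2(\tau_i)$.

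\emph{Step 3: Player 1's strategy.} On $\cC$, let $\gamma$ be the velocity of the curve, that is, $u^*$ or $\dot y$. By (U) or (B), we can fix $L>M+1$ such that, for $w\in\{x^*,y\}$ and all $t$ and $x$,
\begin{equation}\label{eq:threat}
h_2(x,u)\ge c|u|+c|\dot w(t)|+h_2(w(t),\dot w(t))\qquad\text{if }|u|\ge L-\sup|u^*| .
\end{equation}
Fix $R$ such that $S_2(x)\ge F(T,x)$ whenever $|x-x^*(T)|\ge R$.

On $\cI$, for $t\in I_i$, put $q=e_i\cdot(x-x^*(t))$ and $\gamma=u^*(t)+ve_i$, with $v$ defined as follows. For $i\le N$, the two curves lie at $q=0$ and $q=\lambda_i+\psi_i$. Choose a continuous piecewise linear $\pi_i$ with slopes $\pm L$ and values in $[\lambda_i/3,2\lambda_i/3]$, and set
\[
v=\begin{cases}
-2L&\text{if }q<0\text{ or }\pi_i<q<\lambda_i+\psi_i,\\
\dot\pi_i&\text{if }q=\pi_i,\\
2L&\text{if }0\le q<\pi_i\text{ or }q\ge\lambda_i+\psi_i .
\end{cases}
\]
On the last interval $I_{N+1}$, set
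\begin{equation}\label{eq:last}
v=\pm\max\Big\{L,\frac{R-|q|}{T-t}\Big\},\qquad\text{with the sign $+$ if and only if }q\ge0 .
\end{equation}

For $i\le N$, a state of $\cI$ with $0\le q<\lambda_i+\psi_i$ moves toward $q=\pi_i$ and follows it once it gets there. Every other state of $\cI$ moves away from both curves. On the last interval $v$ is constant along trajectories, and $|q(T)|\ge R$. So closed-loop paths exist and have piecewise-continuous controls.

These paths are unique. For $i\le N$, the relative velocities $0$, $\pm M$, $\pm L$, $\pm2L$ are distinct, so a right-continuous control keeps its current one for a positive time. On the last interval it likewise keeps the value $0$ or the sign of $v$, and each branch of \eqref{eq:last} is locally Lipschitz.

Along a trajectory in $\cI$, for $w\in\{x^*,y\}$ and $t\in I_i$,
\begin{equation}\label{eq:sep}
\begin{gathered}
\text{the offset $x-w$ changes only along $e$, and}\\
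\text{$|e\cdot(x-w)|$ grows at a rate above $1$ whenever it is less than $\lambda_i/3$,}
\end{gathered}
\end{equation}
where $\lambda_{N+1}=\infty$. Hence, without an impulse, the trajectory never returns to $\cC$, not even at the instants $\tau_i$.

\emph{Step 4: Player 2 cannot gain.} Along either curve, $V+\int h_2$ is constant. At $\tau_i$ the shadow joins the play, with $Y_2(\tau_i^-)=W_2(\tau_i)$. A state that follows $x^*$ and receives no impulse enters $\cI$ at $\tau_i$, with $F(\tau_i,x^*(\tau_i^-))=W_2(\tau_i^-)$. So $V$ has no jump along either trajectory.

Along a trajectory in $\cI$, each term in $F$ becomes nondecreasing when $\int h_2$ is added, by \eqref{eq:threat}. Since $F$ is continuous, $F+\int h_2$ is nondecreasing. The terminal inequality follows from $|q(T)|\ge R$. Thus (V2) holds. From every position the policy costs exactly $V$, so it is optimal by Lemma~\ref{lem:ver}.

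\emph{Step 5: Player 1 cannot gain.} From a position in $\cI$, the immediate impulse does not depend on her control. We may therefore start in $\cC$. Between impulses an admissible play stays in $\cC$, so it follows one of the curves with the corresponding control. Her running cost then equals the decrease of $W_1$ or $Y_1$. Each impulse is either a scheduled one, or lands on the curve from which it starts, or leads from $x^*$ to the shadow. In each case its cost is at least the resulting decrease of that quantity, by \eqref{eq:early} in the last case. So she pays at least $W_1(t)$ from $x^*(t)$ and at least $Y_1(t)$ from $y(t)$. These are her costs under $\gamma$.

The pair is therefore an FNE, and its outcome is the given play.
\end{proof}

\begin{remark}
These equilibria are not regular. The function $V_2$ jumps at the boundary of $\cC$, and on $\cI$ the strategy $\gamma$ is chosen to make waiting costly, without regard to $\mathcal H_1$. They are nevertheless equilibria from every position, and hence strongly time consistent.
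\end{remark}

For bounded costs, \cite[Proposition~1]{SRZ} bounds the number of impulses by $\lceil2(T\|h_2\|_\infty+\|S_2\|_\infty)/\mu\rceil$. That bound is infinite under Assumption~\ref{as:full}. Theorem~\ref{thm:all} gives the exact answer.

\begin{corollary}\label{cor:number}
Let Assumption~\ref{as:full} hold. In case \textup{(U)}, every finite subset of $[0,T)$ is the set of impulse instants of an FNE outcome. In case \textup{(B)}, if $\bar h>0$ and $h_2(\rho,0)=0$ for some $\rho$, the largest number of impulses in an FNE outcome is $\lceil T\bar h/\mu\rceil$.
\end{corollary}

\begin{proof}
In case (U), the spacing inequalities always hold. In case (B), adding them gives $(N-1)\mu<T\bar h$. Conversely, if $(N-1)\mu<T\bar h$, choose $N$ instants with gaps greater than $\mu/\bar h$. Take $u^*=0$, and let nonzero impulses move the state to points sufficiently close to $\rho$.
\end{proof}

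\section{A scalar linear-quadratic differential game}\label{sec:lq}

Let $\Omega_1=\Omega_2=\R$, $f=ax+bu$ with $b\ne0$, $g=\xi$, and
\[
h_j=\tfrac12w_j(x-\rho_j)^2+\tfrac12r_ju^2,\qquad S_j=\tfrac12s_j(x-\rho_j)^2,\qquad b_1=z_1|\xi| .
\]
Let $b_2(\xi)$ equal $C+c\xi$ for $\xi>0$, $D-d\xi$ for $\xi<0$, and $\min\{C,D\}$ for $\xi=0$. This function is subadditive. We take $r_2\ge0$, and all other weights and impulse cost coefficients positive. The game of \cite{SRZ} has $r_2=0$.

Assumption~\ref{as:smooth} holds, since $\{S_2=\cR S_2\}$ consists of two points. So, with the other parameters fixed, at most one value of $z_1$ admits a regular FNE with an interior impulse. If $r_2>0$, $C=D$ and $c=d$, then Assumption~\ref{as:full} also holds, in case (U), once $ax+bu$ is taken as the control. Every play with nonzero impulses is then an FNE outcome, however small $r_2$ is. The next result shows that this multiplicity persists, away from the terminal time, when Player~1's controls have a large finite bound.

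\begin{proposition}\label{prop:bounded}
Let $a=0$, $b=1$, $r_2>0$, $C=D$ and $c=d$. Fix $T'<T$ and a play with nonzero impulses. For all sufficiently large $U$, the game with $\Omega_1=[-U,U]$ has an FNE whose outcome coincides with the play before $T'$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:bounded}.
\end{proof}

We turn to the policies considered in \cite{SRZ}. A \emph{threshold policy} is given by continuous functions $\ell_1<\alpha<\beta<\ell_2$ on $[0,T]$. It has $\cC_t=(\ell_1(t),\ell_2(t))$, and it moves the state to $\alpha(t)$ from below and to $\beta(t)$ from above. A \emph{threshold FNE} is an FNE with such a policy and an arbitrary strategy of Player~1.

\begin{theorem}\label{thm:lq}
Let $r_2=0$ and $\Omega_1=\Omega_2=\R$. If a threshold FNE exists for some horizon $T>0$, then
\begin{equation}\label{eq:lq}
\rho_1-\frac{z_1}{s_1}<\rho_2-\frac{c}{s_2}\qquad\text{and}\qquad\rho_2+\frac{d}{s_2}<\rho_1+\frac{z_1}{s_1}.
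\end{equation}
Conversely, if \eqref{eq:lq} holds, a threshold FNE exists for all sufficiently small $T$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lq}.
\end{proof}

When \eqref{eq:lq} fails, Player~1 benefits from a late impulse and drives the state to a threshold in order to provoke it. Player~2 then prefers to act before she gets there.

\section{Numerical examples}\label{sec:num}

First let $n=1$, $T=1$, $x_0=0$, $\dot x=u$, and
\[
h_1=x^2+u^2,\qquad h_2=\min\{1,x^2+u^2\},\qquad S_1=S_2=x^2,\qquad b_1=b_2=0.2 .
\]
The players have the same target, the state starts there, and doing nothing costs them nothing. Consider the play with $u^*=0$ and impulses at $0.10$, $0.31$, $0.52$, $0.73$ and $0.94$, which move the state alternately to $0.1$ and to $0$. Each integral in \eqref{eq:cond} is at least $0.21\times0.99>0.2$. So this play is an FNE outcome. By Corollary~\ref{cor:number}, no FNE outcome has six impulses.

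Next consider the examples of \cite{SRZ}. Both have $s_1=s_2=1$, $z_1=2$, $d=3$, $D=5$, $\rho_1=2.5$ and $\rho_2=5$. The second inequality in \eqref{eq:lq} would require $8<4.5$. With unconstrained controls, these games therefore have no threshold FNE on any horizon. The thresholds computed in \cite{SRZ} have $\beta(T)=8$ and $\ell_2(T)=8+\sqrt{10}$. Near $(T,\ell_2(T))$, Player~1's gain from provoking an impulse approaches
\[
S_1(\ell_2(T))-S_1(\beta(T))-z_1\sqrt{10}=5+3.5\sqrt{10}\approx16.07 .
\]
In \cite{SRZ} the control set is bounded, with an unspecified bound that the equilibrium control does not reach. Our conclusion does not cover a bound that rules out this deviation.

\section{Conclusions}\label{sec:concl}

We asked when the impulse player can intervene in a feedback Nash equilibrium. Under Assumption~\ref{as:smooth}, regular equilibria have no interior impulse, except possibly at one level of Player~1's impulse cost. Under Assumption~\ref{as:full}, general equilibria allow every play that satisfies \eqref{eq:cond}. In games that satisfy both assumptions, a useful theory of timing thus needs a class of equilibria between these two.

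Theorem~\ref{thm:all} requires that Player~1's control hurt Player~2 directly. We have not determined all outcomes when it does not, which includes the linear-quadratic game with $r_2=0$, or when her control set has a given bound. Another open question is which outcomes survive if Player~2 occasionally fails to intervene, so that Player~1's behavior in the intervention set has a cost.

\appendix
\section{Appendix}

\subsection{Proof of sufficiency in Theorem~\ref{thm:all}(b)}\label{app:b}

We thicken the two curves of part (a). Let $z_0$ be the supremum of $|\partial_uh_1(w,\dot w)|$ over time and over $w\in\{x^*,y\}$. The curves, and hence $z_0$, do not depend on $\mu_1$ or $z$.

Put $\|x\|=|e\cdot x|+|x-(e\cdot x)e|\ge|x|$. Take $\eta>0$ smaller than all $\lambda_i/3$ and all $\tau_i-\sigma_i$. Let $\cC_t$ be the union of the two \emph{tubes}
\[
\|x-x^*(t)\|<\eta,\qquad\|x-y(t)\|<\min\{\eta,t-\sigma_i\},
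\]
the second being present only when the shadow is active. Their closures are disjoint. In the tube around $w$, let $\gamma=\dot w$. On its closure, let the landing point be the one prescribed at $w(t)$ in part (a). Elsewhere keep the earlier definitions.

The radii are nondecreasing and grow at a rate of at most $1$. By \eqref{eq:sep}, a trajectory of $\gamma$ outside the tubes never enters them. As before, $\gamma$ is a strategy and the outcome is the given play. Impulses land at the centres of the tubes. Since controls are bounded and radii do not decrease, only finitely many impulses can occur in each tube. So the policy is well posed. Below, $o(1)$ denotes a quantity that tends to $0$ with $\eta$, uniformly in the position and the deviation.

\emph{Player 2.} Let $V^\eta$ equal $W_2$ and $Y_2$ in the respective tubes, and the function $F$ of part (a) outside them. The policy costs $V^\eta+o(1)$. We have $F-\mu-c\eta\le V^\eta\le F+c\eta$, and $F$ is $c$-Lipschitz in $x$. Hence
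\[
V^\eta(t,x)\le b_2(\xi)+V^\eta(t,x+\xi)+2c\eta,
\]
and the error term is not needed if both points are outside the tubes.

Condition (V2) holds exactly outside the tubes. Inside them, the running and terminal costs differ by $o(1)$ from those at the centre, and leaving a tube at $\tau_i$ changes $V^\eta$ by at most $c\eta$. A deviation with $k$ impulses therefore costs at least $V^\eta-o(1)-2c\eta k$.

In the tubes, $V^\eta$ is bounded by a constant $\bar V$ independent of $\eta$. A deviation from there that costs less than $V^\eta$ has $k\le\bar V/\mu$, so it gains $o(1)$. From outside the tubes, no error arises before the first impulse that lands in one, and the preceding bound applies afterwards.

\emph{Player 1.} It suffices to start in a tube. Fix $\eps'>0$. There are step functions $p_w$ with $|p_w|\le z_0$ such that, for all small $\eta$,
\begin{equation}\label{eq:support}
h_1(x,u)\ge h_1(w,\dot w)+p_w\cdot(u-\dot w)-\eps'\qquad\text{for all $u$ and }|x-w(t)|\le\eta .
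\end{equation}
To see this, take $p_w$ uniformly close to $\partial_uh_1(w,\dot w)$. For large $|u|$ the inequality follows from superlinearity. For bounded $|u|$ it follows from convexity and uniform continuity.

Define $\Theta=W_1-p_{x^*}\cdot(x-x^*)$ in the first tube and $\Theta=Y_1-p_y\cdot(x-y)$ in the second. Consider the play generated by an arbitrary control.
\begin{itemize}
\item Between impulses, steps of $p_w$ and the instants $\tau_i$, the quantity $\Theta+\int h_1+\eps't$ is nondecreasing, by \eqref{eq:support}.
\item At a step of $p_w$, or when the shadow joins the play, $\Theta$ changes by at most $2z_0\eta$. The number of such instants has a bound independent of $\eta$.
\item An impulse $\xi$ to the centre of the current tube lowers $\Theta$ by at most $z_0|\xi|$, where $|\xi|\le\eta$. This is at most its cost $\mu_1+z|\xi|$ if $z\ge z_0$, or if $\mu_1>0$ and $\eta$ is small.
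\item There are at most $N$ other impulses. Each leads from the first tube to the shadow, or to its endpoint $x^*(\tau_i)$. By \eqref{eq:early}, it lowers $\Theta$ by at most its cost plus $(z+z_0)\eta$.
\end{itemize}
At time $T$ we have $\Theta=S_1(x(T))+o(1)$. So every control costs at least the initial value of $\Theta$, minus $\eps'T+o(1)$, while $\gamma$ costs that initial value plus $o(1)$. Choosing first $\eps'$ and then $\eta$ small completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lq}}\label{app:lq}

Let $\gamma^0$ be the Riccati feedback, which gives the unique solution of Player~1's problem without impulses. Let $\Phi_j(t,x)$ be the resulting costs. They are smooth, they are quadratic and strictly convex in $x$, and $\Phi_j(T,\cdot)=S_j$. Put $p_2=\partial_x^2\Phi_2$, and define $\alpha^0$ and $\beta^0$ by $\partial_x\Phi_2(t,\alpha^0)=-c$ and $\partial_x\Phi_2(t,\beta^0)=d$. As in \cite{SRZ}, completing the square gives
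\begin{equation}\label{eq:band}
\{x:\Phi_2(t,x)\le\cR\Phi_2(t,x)\}=\big[\alpha^0-\sqrt{2C/p_2},\ \beta^0+\sqrt{2D/p_2}\,\big].
\end{equation}

\emph{Necessity.} Consider a threshold FNE, and put $\ell=\ell_2(T)$ and $\bar\beta=\beta(T)$. A bound on $V_1(t,x)$ bounds $\int u^2$ along the equilibrium play. For bounded $x$, the state then moves by $O(\sqrt{T-t})$ before the first impulse.

Let $K\subset(\ell_1(T),\ell)$ be a compact interval with $\bar\beta$ in its interior. For $x\in K$ and $t$ near $T$, the Riccati trajectory stays in $\cC$, so $V_1\le\Phi_1$. By the preceding estimate, the equilibrium play has no impulse. It is therefore the Riccati play, and $V_j=\Phi_j$ at these positions. The landing point $\beta(t)$ is optimal for Player~2 among the points of $K$. Hence $\beta(t)=\beta^0(t)$ near $T$, and $\bar\beta=\rho_2+d/s_2$.

Suppose that the second inequality in \eqref{eq:lq} fails. Then $S_1'(\bar\beta)\ge z_1$, and strict convexity gives
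\[
G:=S_1(\ell)-S_1(\bar\beta)-z_1(\ell-\bar\beta)>0 .
\]
Let $L_0$ bound $|\partial_t\Phi_2|$ on $[0,T]\times K$, and fix a small $\Delta>0$. Choose $\Lambda>L_0/d$ so large that $\ell_2(r)-\Lambda r$ attains its minimum over $[T-\Delta,T]$ at some $t'>T-\Delta$. For $t<t'$ close to $t'$, put $x=\ell_2(t')-(\Lambda+1)(t'-t)$. Then $x\in\cC_t$ and
\begin{equation}\label{eq:speed}
\ell_2(r)-x>\Lambda(r-t),\qquad t\le r\le T .
\end{equation}

By moving the state at velocity $\Lambda+2$, Player~1 provokes an impulse before $t'$. The running cost of doing so tends to $0$ as $t\uparrow t'$. Thus $V_1(t,x)\le S_1(\ell)-G/2$ if $\Delta$ is small and $t$ is close enough to $t'$. Before its first impulse, the equilibrium state then stays within $O(\sqrt\Delta)$ of $x$, and hence near $\ell$. Without an impulse, its terminal cost alone would exceed $S_1(\ell)-G/2$. So the equilibrium play reaches $\ell_2$ at a first impulse instant $\tau\in(t,T)$, and
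\[
V_2(t,x)\ge D+d\big(\ell_2(\tau)-\beta(\tau)\big)+\Phi_2(\tau,\beta(\tau)).
\]
By moving the state to $\beta(\tau)$ at time $t$ instead, Player~2 pays $D+d(x-\beta(\tau))+\Phi_2(t,\beta(\tau))$. By \eqref{eq:speed}, he saves at least $(d\Lambda-L_0)(\tau-t)>0$, which is a contradiction. The first inequality in \eqref{eq:lq} follows by the reflection $x\mapsto-x$.

\emph{Sufficiency.} Let $\alpha=\alpha^0$ and $\beta=\beta^0$. Condition \eqref{eq:lq} says that $|S_1'|<z_1$ on $[\alpha(T),\beta(T)]$. Enlarge this interval slightly at both ends, keeping that inequality and staying in the interior of \eqref{eq:band} at time $T$. Let $\ell_1$ and $\ell_2$ be the Riccati trajectories that end at the new endpoints. All these functions depend only on $T-t$. So for small $T$ we have $\ell_1<\alpha<\rho_2<\beta<\ell_2$, and on the closed band $[\ell_1,\ell_2]$ we have $|\partial_x\Phi_1|\le z_1$ and $\Phi_2\le\cR\Phi_2$.

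Let $\gamma=\gamma^0$ in the open band. Outside it, let Player~1 move the state away from the band at speed $\max\{L,(R-|x-\rho_2|)/(T-t)\}$, with $L>\max_j\sup|\dot\ell_j|$. As with \eqref{eq:last}, this defines a strategy. Without impulses, its trajectories neither leave nor enter the band.

For any control, $\Phi_1+\int h_1$ is nondecreasing between impulses. An impulse from the edge of the band lowers $\Phi_1$ by at most its cost $z_1|\xi|$. Hence $\gamma$ is optimal for Player~1.

For Player~2, apply Lemma~\ref{lem:ver} with $W=\Phi_2$. Condition (V1) holds because $F\ge\cR\Phi_2$. Above the band, $F=D+d(x-\beta)+\Phi_2(t,\beta)$, which is the cost of the policy. Its derivative along a trajectory is $d\dot x+\partial_t\Phi_2(t,\beta)$, which is nonnegative for large $L$. The trajectory ends with $|x(T)-\rho_2|\ge R$, where $S_2\ge F$ if $R$ is large. The case below the band is symmetric. So (V2) holds.\qed

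\subsection{Proof of Proposition~\ref{prop:bounded}}\label{app:bounded}

We use $\gamma^0$, $\Phi_j$ and \eqref{eq:band}, which remain valid for $r_2>0$. From time $T'$ on, replace the play by one without impulses that reaches $\rho_2$ at time $(T+T')/2$ and rests there. Put $R_0=c/s_2+\sqrt{2C/s_2}$ and $T_1=T-R_0/U$. For large $U$ we have $T_1>(T+T')/2$.

Before $T_1$, use the construction of Theorem~\ref{thm:all}(a), with $v=\pm L$ in place of \eqref{eq:last}. This feedback is bounded independently of $U$. For $t\ge T_1$, let
\[
\cC_t=\{x:|x-\rho_2|\le U(t-T_1)\}.
\]
On this cone put $\gamma=\gamma^0$ and $W=\Phi_2$. Outside it let $\gamma=\pm U$, directed away from the cone. Let $\zeta$ attain the minimum in $F$. The costs $W_j$ and $Y_j$ before $T_1$ change by a common constant for each player, so the earlier inequalities are unaffected. The function $F$ is continuous at $T_1$.

For large $U$ we have $|\gamma^0|<U$ on the cone, and no control with values in $[-U,U]$ can leave the cone. So $\gamma^0$ is optimal for Player~1 there. The endpoints of \eqref{eq:band} are smooth in $t$ and equal $\rho_2\pm R_0$ at $T$. For large $U$ that interval therefore contains $\cC_t$, which gives (V1).

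A trajectory outside the cone stays outside. Along it, $F$ is Lipschitz in time with a constant $O(U)$, whereas $h_2\ge r_2U^2/2$. It ends with $|x(T)-\rho_2|>R_0$, where $F=\cR S_2\le S_2$. So (V2) holds for large $U$, and Lemma~\ref{lem:ver} completes the proof.\qed

\end{document}
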